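# Hellinger Distance and Adversarial Contamination: Breakdown and Maximum Bias of the Hierarchical Hellinger Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of the robustness of minimum Hellinger distance estimation survives when the density estimate is a Bayesian posterior. We study the hierarchical Hellinger posterior of Wu and Hooker, built on a Dirichlet mixture of normals, when an adversary inspects the sample and adds points to it. The answer is governed by the negative moments of the component scale $\sigma$ under the base measure. When locations and scales are a priori independent, the posterior inherits the maximum bias of the ideal minimum Hellinger distance functional if and only if all these moments are finite. Its breakdown point is exactly $1/2$ if $E\sigma^{-2}<\infty$. If $E\sigma^{-1}=\infty$, as for half-normal and half-Cauchy priors, it lies between $0.38$ and $3/7$, because a near copy of an observation erases that observation. Under the hyperprior that Wu and Hooker use for computation, two added points return the posterior to the prior at every sample size.

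## 1 Introduction

This paper determines how far added observations can move a hierarchical Hellinger posterior. The method of Wu and Hooker (2013) draws a density $g$ from a non-parametric posterior, and then draws a parameter $\theta$ for which $f_\theta$ is close to $g$. The second step is designed to resist outliers. The first uses the ordinary likelihood, so bad observations may change the way $g$ fits the good ones. We ask what this costs.

Let $\varphi_\tau$ be the normal density with mean and standard deviation $\tau=(\mu,\sigma)$. The prior $\Pi$ is the law of $g=\int\varphi_\tau\,P(d\tau)$, where $P$ is a Dirichlet process with mass $\alpha>0$ and base probability measure $G$. A data set $x=(x_1,\dots,x_N)$ is *admissible* if its marginal likelihood is finite. Write $s_\theta=\sqrt{f_\theta}$, so that the squared Hellinger distance is $D_H(g,f_\theta)=2-2\langle s_\theta,\sqrt g\rangle$. Weighting a prior $\pi$ by $e^{-2ND_H}$ gives the hierarchical Hellinger posterior
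$$
\Pi^H(\cdot\mid x)=\int\pi_N(\cdot\mid g)\,\Pi(dg\mid x),\qquad
\pi_N(d\theta\mid g)\propto e^{4N\langle s_\theta,\sqrt g\rangle}\pi(d\theta).
$$
We also use the second formula when $\int g<1$. The functional of Beran (1977) is the set $T(g)$ of maximizers of $\langle s_\theta,\sqrt g\rangle$. It is unchanged when $g$ is multiplied by a positive constant.

Throughout, $\mathbb X_n=(X_1,\dots,X_n)$ is i.i.d. with density $g_0=f_{\theta_0}$. For $\eta<1$, let $\mathcal Z_n(\eta)$ consist of all lists $z$ of $m\le\eta(n+m)$ real numbers for which $(\mathbb X_n,z)$ is admissible. This is the addition model of Donoho and Huber (1983). The posterior *resists* $\eta$ if some compact $K\subset\Theta$ satisfies
$$
\inf_{z\in\mathcal Z_n(\eta)}\Pi^H(K\mid\mathbb X_n,z)\to1 .
$$
The breakdown point $\eta^*$ is the supremum of the fractions resisted. Our benchmark for bias is
$$
\mathcal B_\eta=\bigcup_q T\big((1-\eta)g_0+\eta q\big),
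$$
where $q$ ranges over densities. These are the answers that could be obtained if the contaminated density were known exactly.

The results depend on an integer $k$. When $\mu$ and $\sigma$ are independent under $G$, it is the least $j\ge1$ with $E\sigma^{-j}=\infty$.

| $k$ | Example | Breakdown point | Maximum bias |
|---|---|---|---|
| $\infty$ | $\sigma^2$ inverse gamma or log-normal | $1/2$ | that of $T$ |
| $3,4,\dots$ | $\sigma^2$ gamma with shape above $1$ | $1/2$ | can exceed that of $T$ |
| $2$ | $\sigma^2$ exponential | in $[0.476,\,1/2]$ | can exceed that of $T$ |
| $1$ | $\sigma$ half-normal or half-Cauchy | in $[0.380,\,3/7]$ | can exceed that of $T$ |

Breakdown results for the functional $T$ go back to Simpson (1987) and Lindsay (1994), who obtained the value $1/2$. Tamura and Boos (1986) treated kernel-based estimators, and Hooker and Vidyashankar (2014) treated posteriors built on a kernel estimate. The closest result to ours is Theorem 7 of Wu and Hooker (2013). It fixes the sample size and the base measure and sends groups of outliers to infinity, so it does not cover contamination among the data. Wu and Hooker (2018) studied related estimators with random histogram priors.

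Consistency theory for Dirichlet location-scale mixtures (Tokdar, 2006; Wu and Ghosal, 2008; Canale and De Blasi, 2017) and the misspecification theory of Kleijn and van der Vaart (2006) assume i.i.d. data from a fixed law. They do not apply to points chosen after the sample is seen. Baraud and Birgé (2020) obtain Hellinger robustness by replacing the likelihood, and Jung and Gao (2026) obtain robust Hellinger rates for Gaussian mixtures with non-Bayesian estimators. We keep the ordinary posterior, and our question requires sharp constants, since a bound of order $\eta$ identifies neither a breakdown point nor a bias curve. Hennig (2004) studied the breakdown of component parameters in finite mixtures fitted by maximum likelihood.

Section 2 bounds the posterior density from below under arbitrary additions. Section 3 transfers this bound to $\theta$, and Section 4 constructs contaminations that give the converse results. Section 5 treats a random base measure.

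## 2 The Non-Parametric Posterior

We assume the following until Section 5.

**G1.** $G$ has full support in $\mathbb R\times(0,\infty)$, and $\sup_y\int\varphi_\tau(y)\,G(d\tau)<\infty$.

Define the *tie index*
$$
k=\sup\Big\{j\in\mathbb N:\ \sup_y\int\varphi_\tau(y)^j\,G(d\tau)<\infty\Big\}\in\{1,2,\dots,\infty\}.
$$
If all negative moments of $\sigma$ are finite, then $k=\infty$. This covers the conjugate normal-inverse-gamma law. Some converse results use a stronger assumption.

**G2.** $G(d\mu,d\sigma)=\gamma(\mu)\,d\mu\,H(d\sigma)$, where $\gamma$ is bounded, continuous and positive, and $H$ has full support.

Under G2, the integral defining $k$ is a constant times $\int\sigma^{1-j}(\gamma*\varphi_{0,\sigma/\sqrt j})(y)\,H(d\sigma)$. Hence $k=\min\{j\ge1:\int\sigma^{-j}dH=\infty\}$, and when $k$ is finite,
$$
\int\varphi_\tau(y)^{k+1}G(d\tau)=\infty\quad\text{for every }y. \tag{1}
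$$

We use the posterior representation of Lo (1984). Put $M(C)=\int\prod_{i\in C}\varphi_\tau(x_i)\,G(d\tau)$. A partition of $\{1,\dots,N\}$ is drawn with probability proportional to
$$
\prod_C\alpha\,(|C|-1)!\,M(C). \tag{2}
$$
Its blocks receive independent parameters $\tau_C$ with laws proportional to $\prod_{i\in C}\varphi_\tau(x_i)G(d\tau)$. Then
$$
g=W_0\,g^\circ+\sum_CW_C\,\varphi_{\tau_C}, \tag{3}
$$
where $g^\circ\sim\Pi$ and $(W_0,(W_C))\sim\mathrm{Dirichlet}(\alpha,(|C|))$ are drawn independently.

Below, $C_c^+$ denotes the non-negative continuous functions of compact support. The symbol $o_P(1)$ denotes convergence to zero in posterior probability as $N\to\infty$, uniformly over admissible data sets.

Our first lemma is a posterior version of the gradient inequality for non-parametric maximum likelihood (Lindsay, 1983). A related link between convexity and the robustness of maximum likelihood appears in Baraud and Birgé (2018).

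**Lemma 1.** *For $h\in C_c^+$ and $\delta>0$,*
$$
\frac1N\sum_{i=1}^N\frac{h(x_i)}{g(x_i)+\delta}\le\int h+o_P(1).
$$

**Proof.** By rescaling $h$, it suffices to assume $\int h<1$ and to bound the probability that the average exceeds $1+\epsilon$.

There is a finite sum $\sum_{l\le l_0}a_l\varphi_{\tau_l}$, with $a_l>0$ and $\sum a_l<1$, that strictly exceeds $h$ on its support. To obtain it, enlarge $h$ slightly, convolve with a narrow normal density and take a Riemann sum.

Fix $0<t\le1/2$. By stick-breaking (Sethuraman, 1994), a prior draw has the form
$$
\sum_{l\le l_0}V_l\varphi_{\tau_l'}+\Big(1-\sum_{l\le l_0}V_l\Big)g^\circ,
$$
where $g^\circ\sim\Pi$ is independent of the other variables. The weights have a positive density on the simplex and $G$ has full support. So, with some probability $c_t>0$, we have both $\sum V_l\le t$ and $\sum V_l\varphi_{\tau'_l}\ge th$ everywhere. Therefore
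$$
\int\prod_ig(x_i)\,\Pi(dg)\ge c_t\int\prod_i\{(1-t)g(x_i)+th(x_i)\}\,\Pi(dg).
$$
Equivalently, the posterior mean of $\prod_i\{1-t+th(x_i)/g(x_i)\}$ is at most $1/c_t$ for every admissible data set.

The numbers $y_i=h(x_i)/(g(x_i)+\delta)$ lie in $[0,Y]$, where $Y=\|h\|_\infty/\delta$, and
$$
\log(1-t+ty_i)\ge t(y_i-1)-t^2(Y+1)^2 .
$$
Choose $t\le\epsilon/\{2(Y+1)^2\}$. If the average of the $y_i$ exceeds $1+\epsilon$, the product is at least $e^{Nt\epsilon/2}$. Markov's inequality completes the proof. $\Box$

**Lemma 2.** *For $\psi\in C_c^+$, we have $N^{-1}\sum_i\psi(x_i)\le\int\psi g+o_P(1)$.*

**Proof.** Fix $\epsilon>0$. Choose $\sigma_0$ so that $\sigma<\sigma_0$ implies $|\int\psi\varphi_\tau-\psi(\mu)|\le\epsilon$, and also $\varphi_\tau(y)\le\epsilon$ for $|y-\mu|>\epsilon$. Put $g_+=\int_{\sigma\ge\sigma_0}\varphi_\tau\,dP$.

Let $\tau_i=(\mu_i,\sigma_i)$ be the latent parameter of $x_i$. Set $I_i=1\{\sigma_i<\sigma_0,\ |x_i-\mu_i|\le\epsilon\}$ and $e_i=E(I_i\mid P,x)$. Given $P$ and $x$, the $\tau_i$ are independent with laws $\varphi_\tau(x_i)P(d\tau)/g(x_i)$. Thus $g(x_i)\le g_+(x_i)+\epsilon+e_ig(x_i)$, and
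$$
\psi(x_i)\le\frac{\psi(x_i)\{g_+(x_i)+2\epsilon\}}{g(x_i)+\epsilon}+\psi(x_i)e_i. \tag{4}
$$
The possible functions $g_+$ are uniformly bounded and uniformly Lipschitz. Hence finitely many members of $C_c^+$ majorize all the numerators, with $L_1$ error at most $\epsilon$. By Lemma 1, the first term in (4) has average at most $\int\psi g_++2\epsilon\int\psi+\epsilon+o_P(1)$.

By conditional independence, the second term has average $N^{-1}\sum\psi(x_i)I_i+o_P(1)$. This is at most
$$
N^{-1}\sum_i\psi(\mu_i)1\{\sigma_i<\sigma_0\}+\omega(\epsilon)+o_P(1),
$$
where $\omega$ is the modulus of continuity of $\psi$. Given the $\tau_i$, $P$ is a Dirichlet process with parameter $\alpha G+\sum\delta_{\tau_i}$. So the last average equals $\int_{\sigma<\sigma_0}\psi(\mu)\,dP+o_P(1)$, which is at most $\int\psi(g-g_+)+\epsilon+o_P(1)$. Add the two bounds and let $\epsilon\to0$. $\Box$

Next we count small blocks. We compare partitions through (2), in the spirit of Miller and Harrison (2014). Let $Q=(-1,1)\times(2,3)$. Choose $c_0>0$ so that $\varphi_\tau(y)\ge h_0(y):=c_0e^{-y^2/2}$ for all $y$ and all $\tau\in Q$, and put $\ell_\tau=\varphi_\tau/h_0$.

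**Lemma 3.** *Fix $j$ and $\Lambda$. Suppose that Borel sets $B_C$, one for each $j$-element set of indices, satisfy*
$$
\sum_{|C|=j}\int_{B_C}\prod_{i\in C}\ell_\tau(x_i)\,G(d\tau)\le\Lambda N^j .
$$
*Then the number of blocks $C$ of size $j$ with $\tau_C\in B_C$ is $N\,o_P(1)$.*

**Proof.** Fix disjoint $j$-element sets $C_1,\dots,C_J$. Merging them is an injective map on the partitions that contain them as blocks. By (2), the probability that they are all blocks, with parameters in their respective sets, is at most
$$
\frac{\prod_{l\le J}\alpha(j-1)!\int_{B_{C_l}}\prod_{i\in C_l}\varphi_\tau(x_i)\,dG}{\alpha\,(Jj-1)!\,M(\bigcup_lC_l)} .
$$
Use $M(C)\ge G(Q)\prod_{i\in C}h_0(x_i)$ and sum over unordered collections. The probability of at least $J$ such blocks is at most
$$
\frac{\{\alpha(j-1)!\,\Lambda N^j\}^J}{\alpha\,G(Q)\,J!\,(Jj-1)!}.
$$
For $J=\lceil\epsilon N\rceil$ we have $(Jj)!\ge(\epsilon N/e)^{Jj}$. The bound is then at most $A^J/J!$ for a constant $A$, and tends to zero. $\Box$

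We now state what is needed of the good observations. Consider data sets indexed by $n$ in an infinite set of integers, with sizes $N$ such that $N/n$ has a finite positive limit. Let $S$ be a subset of each data set. For an integer $L$, let $\hat p_{n,L}$ be the histogram of $S$ on the bins $[jL/n,(j+1)L/n)$, with mass $1/N$ per point. Call $S$ *regular with intensity* $p\in L_1$ if the following hold.

**R1.** $\lim_{L\to\infty}\limsup_n\|\hat p_{n,L}-p\|_1=0$.

**R2.** $\lim_{L\to\infty}\limsup_nN^{-1}\#\{\text{points of }S\text{ within }2/(Ln)\text{ of another point of }S\}=0$.

By Lemma 6 in the appendix, almost surely $\mathbb X_n$ is regular with intensity $g_0\lim(n/N)$, whatever is added to it.

**Theorem 1.** *Let admissible data sets contain subsets $S$ that are regular with intensity $p$. There are events $E_n$, concerning the variables in (3), with posterior probability tending to one and the following property. Every sequence of draws $g_n$ from $E_n$, for infinitely many $n$, has a subsequence along which $\sqrt{g_n}$ converges weakly in $L_2$ to some $r$ and, for some measurable $u:\mathbb R\to[0,1]$,*

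*(i) $r\ge\sqrt p\,(1-u)^{3/2}$ almost everywhere;*

*(ii) $\liminf\int\psi g_n\ge\int\psi\,p\,(1+ku)$ for every $\psi\in C_c^+$.*

*If $k=\infty$, these hold with $u=0$ and $ku=0$.*

Here $u$ is the local fraction of good observations captured by very narrow components. Part (ii) records that each capture uses up $k$ added points.

**Proof.** *Step 1: narrow blocks.* Fix $L\ge2$. Put $w=L^2/n$ and $d=1/(Ln)$, and take $n$ so large that $w\le1/2$. We use four terms.

- A parameter $\tau$, or a block with that parameter, is *narrow* if $|\mu|\le L+1$ and $\sigma<w$.
- A centre $\mu$ is *crowded* if $\#\{i:|x_i-\mu|<t\}>LNt$ for some $t\ge w$.
- An observation $x_i$ is in the *core* of $\tau$ if $\sigma<d/L$ and $|x_i-\mu|\le d$.
- A narrow block is *heavy* if more than $k$ of its members are in its core.

We claim that the number of narrow blocks that are neither heavy nor centred at a crowded point is $N\,o_P(1)$.

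For narrow $\tau$, the inequality $y^2/2\le(y-\mu)^2+\mu^2$ gives $\ell_\tau\le C_L\varphi_{\mu,2\sigma}$. If $x_i$ is outside the core, then
$$
\varphi_{\mu,2\sigma}(x_i)\le L^4\varphi_{\mu,2w}(x_i).
$$
For $\sigma\ge d/L$ this follows from $w/\sigma\le L^4$. For smaller $\sigma$, first raise $\sigma$ to $d/L$, using that $\varphi_{0,t}(y)$ increases in $t$ for $t\le|y|$. If $\mu$ is not crowded, then
$$
\sum_i\varphi_{\mu,2w}(x_i)\le\sum_{l\ge1}LNlw\cdot w^{-1}e^{-(l-1)^2/8}\le CLN .
$$
So the sum of $\ell_\tau(x_i)$ over observations outside the core is at most $C_LN$.

For every integer $0\le a\le k$ we also have
$$
\int_{\rm narrow}\Big(\sum_i\ell_\tau(x_i)\Big)^adG\le N^a\sup_y\int_{\rm narrow}\ell_\tau(y)^a\,dG\le C_{L,a}N^a .
$$
For $|y|\le L+2$ this uses the definition of $k$. For other $y$, $\ell_\tau(y)$ is bounded.

Let $B_C$ be the set of narrow $\tau$ with uncrowded centre and at most $k$ members of $C$ in the core. Split the sum in Lemma 3 according to the number $a$ of core members. The two bounds above show that it is $O(N^j)$, so the lemma applies for each $j$. At most $N/j$ blocks have size above $j$, and the claim follows.

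*Step 2: the events.* Let $\mathcal H$ consist of the piecewise linear members of $C_c^+$ with rational knots and values. Collect the following countably many statements:

- Lemmas 1 and 2, for functions in $\mathcal H$ and rational $\delta>0$;
- the claim of Step 1, for each $L$;
- $N^{-1}\sum_iW_0g^\circ(x_i)=o_P(1)$, which follows from G1 and $EW_0=\alpha/(\alpha+N)$.

A diagonal argument gives events $E_n$, with probability tending to one, on which each error term tends to zero uniformly. Fix outcomes in $E_n$. The rest of the proof is deterministic.

*Step 3: captured observations.* Fix $L$ again. Call a point of $S$ *isolated* if no other point of $S$ is within $2d$ of it. Call it *captured* if it is isolated and lies within $d$ of the centre of a heavy block.

A heavy block captures at most one point. If it does, it has at least $k$ other core members. These lie within $2d$ of that point and hence are not in $S$. Since blocks are disjoint,
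$$
\text{each captured point has its own }k\text{ points outside }S\text{ within distance }2d. \tag{5}
$$
If $k=\infty$, no block is heavy and no point is captured.

Write $g=W_0g^\circ+g^{(1)}+g^{(2)}$, where $g^{(2)}$ is the contribution of the heavy blocks. The isolated uncaptured points are more than $2d$ apart and more than $d$ from every heavy centre. Summing over them gives
$$
\sum g^{(2)}(x_i)\le2\sum_{l\ge1}\varphi_{0,d/L}(ld)\le CnL^2e^{-L^2/2}. \tag{6}
$$

*Step 4: the other observations.* Discard every bin that lies within distance $w$ of the centre of a narrow block that is not heavy. By Step 1, uncrowded centres account for total length $o(n)\cdot4w=o(1)$.

For crowded centres, apply the Vitali covering lemma to the intervals in the definition. We obtain disjoint intervals with radii $t_l\ge w$ and $\sum t_l\le1/L$. Their fivefold enlargements cover the $2w$-neighbourhood of the crowded set. These centres therefore account for length at most $10/L$.

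Let $U$ be the union of the remaining bins that meet $[-L,L]$. Each component of $g^{(1)}$ has either scale at least $w$ or centre at distance at least $w$ from $U$. In both cases $\int_U|\varphi_\tau'|\le1/w$. Summing over the bins $J\subset U$,
$$
\sum_J|J|\operatorname{osc}_Jg^{(1)}\le\frac{L/n}{w}=\frac1L .
$$
Discard also the bins where this oscillation exceeds $L^{-1/2}$. Their total length is at most $L^{-1/2}$.

Call a point of $S$ *retained* if it is isolated and uncaptured, lies in a surviving bin of $U$, and has both $g^{(2)}(x_i)$ and $W_0g^\circ(x_i)$ at most $L^{-1/2}$. A retained point satisfies
$$
g(x_i)\le g(y)+3L^{-1/2}\quad\text{for every }y\text{ in its bin}. \tag{7}
$$
Let $\lambda_{n,L}N$ be the number of points of $S$ that are neither retained nor captured. Then $\lim_L\limsup_n\lambda_{n,L}=0$. Indeed, R2 controls the points that are not isolated. R1 and the integrability of $p$ control those outside the surviving bins. Markov's inequality, with (6) and Step 2, controls the rest.

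*Step 5: passage to the limit.* Let $L=L_n\to\infty$ so slowly that $L_n/n$, $\lambda_{n,L_n}$ and $\|\hat p_{n,L_n}-p\|_1$ all tend to zero. On each bin, let $v_n$ be the fraction of its points of $S$ that are retained, with $v_n=1$ if there are none. The histogram of the retained points differs from $pv_n$ by $o(1)$ in $L_1$.

Pass to a subsequence along which $\sqrt{g_n}\to r$ weakly in $L_2$, and
$$
v_n\to v,\qquad \frac{v_n}{g_n+\delta}\to a_\delta\quad(\delta>0\text{ rational})
$$
weak\* in $L_\infty$. Put $u=1-v$ on $\{p>0\}$ and $u=0$ elsewhere.

With mass $1/N$ per point, $S$ converges vaguely to $p\,dy$, and the captured points converge to $pu\,dy$. In particular, $u=0$ if $k=\infty$. By (5),
$$
\liminf N^{-1}\sum_i\psi(x_i)\ge\int\psi\,p\,(1+ku).
$$
Lemma 2 gives (ii) for $\psi\in\mathcal H$, and uniform approximation gives it for all $\psi\in C_c^+$.

For (i), apply Lemma 1 with $\delta/2$ and keep only the retained points. By (7) and the uniform continuity of $h$, we obtain $\int hpa_\delta\le\int h$ for all $h\in\mathcal H$. Hence $pa_\delta\le1$ almost everywhere. For any rational $t>0$, the arithmetic-geometric mean inequality gives
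$$
2t(\sqrt{g_n}+\sqrt\delta)+\frac{v_n}{t^2(g_n+\delta)}\ge3v_n^{1/3}\ge3v_n .
$$
Take weak limits and let $\delta\to0$. Then $2tr+1/(pt^2)\ge3v$ almost everywhere on $\{p>0\}$. The infimum of the left side over $t$ is $3(r^2/p)^{1/3}$, which proves (i). $\Box$

**Remark 1.** Suppose the whole data set is regular, so that $\int p=1$. Then (ii) forces $pu=0$, and (i) with $\|r\|\le1$ forces $r=\sqrt p$. The norms agree, so the convergence is strong. Hence $D_H(g,p)\to0$ in posterior probability.

## 3 Robustness of the Hierarchical Method

From now on we impose two conditions on the parametric model.

**M1.** $\Theta$ is an open subset of a Euclidean space, and the probability measure $\pi$ has full support. The map $\theta\mapsto s_\theta$ is injective and continuous into $L_2$.

**M2.** If $\theta_l$ eventually leaves every compact subset of $\Theta$, then every vague limit point of $f_{\theta_l}(y)\,dy$ is singular with respect to Lebesgue measure.

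The zero measure counts as singular. Location and location-scale families satisfy M2, since their limit points are zero or point masses.

For $0\le\psi\le1$ and $\|r\|\le1$, the Cauchy-Schwarz inequality gives
$$
|\langle s_\theta,r\rangle|\le\Big(\int\psi f_\theta\Big)^{1/2}+\Big(\int(1-\psi)r^2\Big)^{1/2}. \tag{8}
$$
Given a finite singular measure $F$, some such $\psi\in C_c^+$ makes both $\int\psi\,dF$ and $\int(1-\psi)r^2$ arbitrarily small. So M2 implies that $s_\theta\to0$ weakly as $\theta$ leaves the compact sets.

The functions $\theta\mapsto\langle s_\theta,\sqrt g\rangle$ with $\int g\le1$ are equicontinuous. Bounding the normalizing constant of $\pi_N$ on a neighbourhood of any fixed $\theta^*$ therefore shows that
$$
\limsup_n\sup_{\theta\notin V}\langle s_\theta,\sqrt{g_n}\rangle<\liminf_n\langle s_{\theta^*},\sqrt{g_n}\rangle
\quad\Longrightarrow\quad\pi_N(V\mid g_n)\to1. \tag{9}
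$$

**Lemma 4.** *For each $\epsilon>0$ there is a compact $K_\epsilon\subset\Theta$ with the following property. If $0\le\bar p\le4g_0$, and densities $g_n$ satisfy $\liminf\int\psi g_n\ge\int\psi\bar p$ for all $\psi\in C_c^+$, then*
$$
\limsup_n\sup_{\theta\notin K_\epsilon}\langle s_\theta,\sqrt{g_n}\rangle\le\Big(1-\int\bar p\Big)^{1/2}+\epsilon .
$$

**Proof.** Put $\delta=\epsilon^2/9$. Let $\psi_1,\psi_2,\dots$ be uniformly dense among the $\psi\in C_c^+$ with $\psi\le1$ and $\int(1-\psi)g_0<\delta$.

There are an integer $l$ and a compact $K_\epsilon$ such that $\min_{i\le l}\int\psi_if_\theta<\delta$ for all $\theta\notin K_\epsilon$. Otherwise some sequence leaving all compact sets would have a vague limit $F$ with $\int\psi_i\,dF\ge\delta$ for every $i$. This is impossible for singular $F$.

Now apply (8) with these finitely many functions, and use
$$
\limsup\int(1-\psi_i)g_n\le1-\int\bar p+4\delta.\qquad\Box
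$$

Put $k'=\min(k,3)$ and $\beta_k=\min_{0\le t\le1}\{(1-t)^3+k't\}$. Thus
$$
\beta_1=1-\frac2{3\sqrt3},\qquad\beta_2=2-\frac43\sqrt{\frac23},\qquad\beta_k=1\quad(k\ge3).
$$

**Theorem 2.** *Almost surely the following hold.*

*(a) The posterior resists every $\eta<\beta_k/(1+\beta_k)$.*

*(b) If $k=\infty$ and $\eta<1/2$, then every open $V\supset\mathcal B_\eta$ satisfies*
$$
\inf_{z\in\mathcal Z_n(\eta)}\Pi^H(V\mid\mathbb X_n,z)\to1 .
$$

**Proof.** Put $\Delta=(1-\eta)(1+\beta_k)-1>0$ and $K=K_{\Delta/4}$. In part (a), take $V=K$.

Suppose the conclusion fails. Along a subsequence there are then additions for which $\Pi^H(V^c\mid\mathbb X_n,z)$ stays away from zero and $n/N\to c\ge1-\eta$. Apply Theorem 1 with $p=cg_0$. We can choose draws $g_n$ from $E_n$ for which $\pi_N(V^c\mid g_n)$ stays away from zero. Pass to a subsequence, obtain $r$ and $u$, and put $\bar u=\int ug_0$.

By (i) and Jensen's inequality,
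$$
\rho:=\langle s_{\theta_0},r\rangle\ge\sqrt c\,(1-\bar u)^{3/2}.
$$
By (ii), Lemma 4 applies with $\bar p=cg_0(1+k'u)$. Let $e=1-\int\bar p\in[0,1]$. Then
$$
\rho^2-e\ge c\{(1-\bar u)^3+1+k'\bar u\}-1\ge\Delta,
$$
so $\rho-\sqrt e\ge\Delta/2$. Consequently
$$
\limsup_n\sup_{\theta\notin K}\langle s_\theta,\sqrt{g_n}\rangle\le\rho-\Delta/4. \tag{10}
$$
With (9), this gives a contradiction in part (a).

In part (b) we have $u=0$, so $r^2/\|r\|^2\ge(1-\eta)g_0$. Hence $T(r^2)\subset\mathcal B_\eta\subset V$. On the compact set $K\setminus V$, the functions $\langle s_\theta,\sqrt{g_n}\rangle$ converge uniformly to $\langle s_\theta,r\rangle$, which stays strictly below its global maximum there. Together with (10), this verifies the hypothesis of (9) for $\theta^*\in T(r^2)$, again a contradiction. $\Box$

## 4 Near Ties, Breakdown and Bias

We first show that the captures allowed by Theorem 1 do occur. That exact ties can make a marginal likelihood infinite is known from other continuous models; see Fernández and Steel (1999). Near ties keep the posterior well defined, and they act as deletions.

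**Proposition 1.** *Assume G2 and $k<\infty$. From a data set of distinct points, select any subset, and let $x'$ be the $N'$ points not selected. For each selected point $y$, add $y+\delta,\dots,y+k\delta$. Call the resulting $N$ points $x^\delta$. As $\delta\downarrow0$,*
$$
\Pi^H(\cdot\mid x^\delta)\to E\,\pi_N(\cdot\mid B\tilde g)
$$
*in total variation, where $\tilde g\sim\Pi(\cdot\mid x')$ and $B\sim\mathrm{Beta}(\alpha+N',N-N')$ are independent. If nothing is selected, $B=1$.*

**Proof.** Let $C_y$ be the group formed by $y$ and its $k$ companions. By (1) and Fatou's lemma, $M(C_y)\to\infty$.

Every other $M(C)$ stays bounded. If $C$ contains two points at distance at least $b>0$, its integrand is at most $\sup_\sigma\sigma^{-|C|}e^{-b^2/(4\sigma^2)}<\infty$. If all its points have the same limit, then $|C|\le k$ and Hölder's inequality applies. The first bound also shows that $x^\delta$ is admissible for small $\delta$.

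By (2), with probability tending to one every $C_y$ is a block. Given this event, the remaining blocks have exactly their posterior law given $x'$. The aggregation property of the Dirichlet distribution turns (3) into
$$
g=B\tilde g+\sum_yW_{C_y}\varphi_{\tau_{C_y}}.
$$
The scale of each $\tau_{C_y}$ tends to zero in probability, because the part of $M(C_y)$ with $\sigma>\epsilon$ stays bounded. For fixed $\theta$, $\langle s_\theta,\sqrt{\varphi_\tau}\rangle\to0$ as $\sigma\to0$, uniformly in $\mu$. Hence $\langle s_\theta,\sqrt g-\sqrt{B\tilde g}\rangle\to0$ in probability.

For fixed $N$ the exponents defining $\pi_N$ are bounded, so
$$
\|\pi_N(\cdot\mid g_1)-\pi_N(\cdot\mid g_2)\|_{TV}\le C_N\int|\langle s_\theta,\sqrt{g_1}-\sqrt{g_2}\rangle|\,\pi(d\theta). \tag{11}
$$
Bounded convergence completes the proof. $\Box$

**Remark 2.** A beta factor of this kind appears in Theorem 7 of Wu and Hooker (2013), where distant outliers are rejected. Here the rejected points are good observations of the adversary's choosing. The price of $k$ added points per observation is exact: if $r=0$ on a set $A$ in Theorem 1, then (i) and (ii) give $1-\int p\ge k\int_Ap$.

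**Lemma 5.** *Let $q$ be a density, $c\ge0$, and $A$ a Borel set with $a=\int_Ag_0<1$. If $A$ is not empty, assume G2 and $k<\infty$; if it is empty, read $ka=0$. Put $\bar g=g_01_{A^c}+cq$. Almost surely there are additions with $m/n\to ka+c$ such that $\Pi^H(V\mid\mathbb X_n,z)\to1$ for every open $V\supset T(\bar g)$.*

**Proof.** Add the first $\lfloor cn\rfloor$ terms of an independent i.i.d. sequence from $q$. Apply Proposition 1 to those $X_i$ that lie in $A$, if any, with $\delta$ so small that the error is at most $1/n$.

By Lemma 6, the remaining data $x'$ are almost surely regular with intensity $\bar g/\int\bar g$. Remark 1 shows that $\tilde g$ converges to this density in Hellinger distance, in posterior probability. Also $B$ tends in probability to a positive constant. So $\langle s_\theta,\sqrt{B\tilde g}\rangle$ converges uniformly in $\theta$ to a positive multiple of $\langle s_\theta,\sqrt{\bar g}\rangle$.

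This limit is continuous, is positive at $\theta_0$, and tends to zero as $\theta$ leaves the compact sets. Thus (9) applies. By Fubini's theorem, a suitable auxiliary sequence exists for almost every sample sequence. $\Box$

**Theorem 3.** *Almost surely $\beta_k/(1+\beta_k)\le\eta^*\le1/2$. In particular, $\eta^*=1/2$ whenever $k\ge3$. Under G2 with $k=1$,*
$$
0.380<\eta^*\le3/7 .
$$

**Proof.** The lower bounds are Theorem 2(a). For the upper bounds, fix a compact $K$ and take $q=f_\vartheta$, with $\vartheta$ leaving the compact sets. The set $\{s_\theta:\theta\in K\}$ is compact in $L_2$, and $s_\vartheta\to0$ weakly. In the notation of Lemma 5, therefore,
$$
\sup_{\theta\in K}\langle s_\theta,\sqrt{\bar g}\rangle\le\sup_{\theta\in K}\langle s_\theta,s_{\theta_0}1_{A^c}\rangle+o(1),
\qquad\langle s_\vartheta,\sqrt{\bar g}\rangle\ge\sqrt c. \tag{12}
$$
Take $A=\varnothing$ and $c>1$. For suitable $\vartheta$, $T(\bar g)$ misses $K$, and Lemma 5 drives the posterior out of $K$. The limiting fraction of added points is $c/(1+c)$. Letting $c\downarrow1$ gives $\eta^*\le1/2$.

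For $k=1$, take $A=\{y:\lfloor ly\rfloor\text{ is even}\}$ with $l$ large. As $l\to\infty$, we have $a\to1/2$ and $s_{\theta_0}1_{A^c}\to s_{\theta_0}/2$ weakly. The upper bound in (12) is then at most $1/2+o(1)$, so any $c>1/4$ suffices. The limit $a+c$ of $m/n$ can be made arbitrarily close to $3/4$, which corresponds to the fraction $3/7$.

Countably many choices of $K$ and $c$ are enough, so the exceptional null sets can be combined. $\Box$

Say that $\theta$ is *attainable at level* $\eta$ if, almost surely, there are $z\in\mathcal Z_n(\eta)$ for which $\Pi^H(\cdot\mid\mathbb X_n,z)$ converges weakly to the point mass at $\theta$.

**Theorem 4.**

*(a) If $\eta'<\eta$, every point of $\mathcal B_{\eta'}$ is attainable at level $\eta$. Thus Theorem 2(b) is sharp.*

*(b) Assume G2 and $k<\infty$, and let $f_\theta$ be the $N(\theta,1)$ density, $\theta\in\mathbb R$. For every sufficiently small $\eta>0$, some $\theta>\sup\mathcal B_\eta$ is attainable at level $\eta$.*

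*Consequently, under G2, the conclusion of Theorem 2(b) holds for all models satisfying M1 and M2 if and only if $\int\sigma^{-j}dH<\infty$ for every $j$.*

**Proof.** (a) Let $\theta\in T(g)$ for a density $g\ge(1-\eta')g_0$, and put $r=\sqrt g+\epsilon s_\theta$. By injectivity, $T(r^2)=\{\theta\}$. Moreover,
$$
r^2/\|r\|^2\ge(1-\eta')(1+\epsilon)^{-2}g_0 .
$$
For small $\epsilon$, $r^2$ is therefore proportional to $g_0+cq$ with $c/(1+c)<\eta$. Apply Lemma 5 with $A=\varnothing$.

(b) By translation of the following calculation, take $\theta_0=0$. Then $\langle s_\theta,s_0\rangle=e^{-\theta^2/8}$, and the first two $\theta$-derivatives of $s_\theta$ have constant $L_2$ norm. For $r$ near $s_0$, the function $\langle s_\theta,r\rangle$ is thus strictly concave on $[-1,1]$. It has a unique global maximizer, of size $O(\|r-s_0\|)$. In particular, $b=\sup\mathcal B_\eta$ satisfies $0\le b\le C\sqrt\eta$.

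This supremum is attained. Indeed, along a maximizing sequence the root densities have a weak limit point $r\ge\sqrt{1-\eta}\,s_0$, with $\|r\|\le1$ and $b\in T(r^2)$. So, with $c_\eta=\eta/(1-\eta)$, there is a density $q$ such that
$$
g^*=g_0+c_\eta q\quad\text{satisfies}\quad\langle\dot s_b,\sqrt{g^*}\rangle=0 .
$$
Here the dot denotes differentiation in $\theta$, and
$$
\dot s_b(y)/s_0(y)=\tfrac12(y-b)\,e^{by/2-b^2/4}. \tag{13}
$$

For small $t>0$, choose an interval $A\subset[-\eta^{-1/2}-1,-\eta^{-1/2}]$ with $a=\int_Ag_0=tc_\eta/(2k)$. Put
$$
\bar g=\{g_0+(1-t)c_\eta q\}1_{A^c}.
$$
Lemma 5 applies to $\bar g$ with $\lim m/n\le(1-t/2)c_\eta$, which is within the budget. Since $\dot s_b<0$ on $A$,
$$
\langle\dot s_b,\sqrt{\bar g}\rangle\ge\int_A|\dot s_b|\,s_0-tc_\eta\int\frac{(\dot s_b)_+\,q}{\sqrt{g^*}} . \tag{14}
$$
By (13), the first integral is at least $C^{-1}\eta^{-1/2}a$. Split the second at $y=\eta^{-1/4}$. To the left, $g^*\ge g_0$ and (13) bound it by $C\eta^{-1/4}$. To the right, $g^*\ge c_\eta q$ and the Cauchy-Schwarz inequality bound it by
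$$
c_\eta^{-1/2}\,\|\dot s_b1\{y>\eta^{-1/4}\}\|,
$$
which is at most $1$ for small $\eta$. The right side of (14) is therefore at least
$$
tc_\eta\Big\{\frac{\eta^{-1/2}}{2Ck}-C\eta^{-1/4}-1\Big\},
$$
and this is positive for small $\eta$. Since $\|\sqrt{\bar g}-s_0\|^2\le2c_\eta$, strict concavity shows that $T(\bar g)$ is a single point greater than $b$. $\Box$

## 5 A Hyperprior on the Base Measure

So far $G$ has been fixed. For computation, Wu and Hooker (2013, Section 5) use a random base measure of the kind in Escobar and West (1995):
$$
G_\kappa:\quad\sigma^{-2}\sim\mathrm{Gamma}(a,b),\quad\mu\mid\sigma\sim N(0,\sigma^2/\kappa),\qquad\text{with }\kappa\sim\mathrm{Gamma}(a',b'). \tag{15}
$$
Their shape parameters are $a=2$ and $a'=1/2$. We allow any positive shapes, rates and mass $\alpha$.

Each $G_\kappa$ has $k=\infty$, but $\kappa$ is shared by all blocks. Diffuse priors on component means are known to favour few components (Richardson and Green, 1997). We show that a distant outlier makes the prior diffuse enough to merge all the other observations into one block.

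**Theorem 5.** *Under (15), let $t$ be a positive integer with $t>2(a'+1-a)$. For every $n\ge1$ and every sample,*
$$
\lim_{y\to\infty}\lim_{z\to\infty}\big\|\Pi^H(\cdot\mid\mathbb X_n,y,\underbrace{z,\dots,z}_{t})-\pi\big\|_{TV}=0 .
$$
*Hence $\eta^*=0$. For $a=2$ and $a'=1/2$, two added points suffice.*

**Proof.** Fix $x=(\mathbb X_n,y)$. Given $\kappa$, formula (2) holds with
$$
M_\kappa(C)=c_{|C|}\Big(\frac\kappa{\kappa+|C|}\Big)^{1/2}\Big\{b+\frac{Q_C}2+\frac{\kappa|C|\,\bar x_C^2}{2(\kappa+|C|)}\Big\}^{-a-|C|/2}.
$$
Here $\bar x_C$ is the block mean, $Q_C$ is its sum of squared deviations, and $c_{|C|}>0$ does not depend on $\kappa$ or the data. The weight of a partition is (2) integrated over the prior of $\kappa$.

Let $\mathcal P_0$ have two blocks, one containing $x$ and one containing the copies of $z$. Integration over $z^{-2}\le\kappa\le2z^{-2}$ shows that its weight is at least a constant times $z^{-2a'-2}$.

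Put $\bar\kappa=\min(\kappa,1)$. A block without a copy of $z$ has $M_\kappa=O(\bar\kappa^{1/2})$. A block with $j\ge1$ copies has
$$
M_\kappa=O\big(\bar\kappa^{1/2}(1+\bar\kappa z^2)^{-a-j/2}\big).
$$
If that block also contains a point of $x$, then $Q_C\ge z^2/4$ for large $z$, and the bound gains a factor $z^{-1}$.

For any $\epsilon>0$, the region $\kappa>\epsilon$ therefore has weight $O(z^{-2a-t})=o(z^{-2a'-2})$. On $\kappa\le1$, a partition with $J\ge2$ blocks has weight at most a constant times
$$
\int_0^1\frac{\kappa^{J/2+a'-1}\,d\kappa}{(1+\kappa z^2)^{a+t/2}}
=z^{-2a'-2}\int_0^{z^2}\Big(\frac v{z^2}\Big)^{(J-2)/2}\frac{v^{a'}\,dv}{(1+v)^{a+t/2}} .
$$
Since $a+t/2>a'+1$, the last integral is bounded for $J=2$ and tends to zero for $J\ge3$. Every two-block partition other than $\mathcal P_0$ gains the factor $z^{-1}$. The one-block partition has weight $O(z^{-2a-t-1})$. So, as $z\to\infty$, the posterior probability of $\mathcal P_0$ tends to one, and $\kappa\to0$ in probability.

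Now use (3). For the block of copies, $\mu\mid\sigma,\kappa$ is normal with mean $tz/(t+\kappa)$ and variance $\sigma^2/(t+\kappa)$, so $|\mu|+\sigma\to\infty$ in probability. Also $E(g^\circ(v)\mid\kappa)\le C\sqrt\kappa$ for all $v$. The mass that these two terms give to any bounded interval thus tends to zero in probability. By (8), they make no limiting contribution to $\langle s_\theta,\sqrt g\rangle$.

By Scheffé's theorem, the law of the parameter of the block $x$ converges in total variation to that of $\tau=(\mu,\sigma)$, where
$$
\sigma^{-2}\sim\mathrm{Gamma}\Big(a+\frac{n+1}2,\ b+\frac{Q_x}2\Big),\qquad\mu\mid\sigma\sim N\Big(\bar x,\frac{\sigma^2}{n+1}\Big).
$$
By (11), $\Pi^H$ converges to $E\,\pi_N(\cdot\mid W\varphi_\tau)$, with $W\sim\mathrm{Beta}(n+1,t+\alpha)$ independent of $\tau$.

Finally let $y\to\infty$. Then $Q_x\to\infty$, so $\sigma\to\infty$ and $\langle s_\theta,\sqrt{\varphi_\tau}\rangle\to0$ in probability for each $\theta$. Another application of (11) gives the limit $\pi$. No compact subset of $\Theta$ has $\pi$-measure one, so no positive fraction is resisted. $\Box$

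## 6 Discussion

With a fixed normal-inverse-gamma base measure, the non-parametric Bayesian step costs nothing in asymptotic maximum bias or breakdown, even against points chosen after the sample is seen. Two changes that are often regarded as making a prior less informative remove this guarantee. A positive density for $\sigma$ at zero lets each added point erase a good one. A gamma hyperprior on $\kappa$ lets a bounded number of points erase the whole sample.

We have not found the exact breakdown point for $k=1$ or $k=2$. The gap comes from the exponent $3/2$ in Theorem 1(i), whereas the construction in Theorem 3 has exponent $1$. If exponent $1$ were valid in Theorem 1, the proof of Theorem 2 would give exactly $3/7$ for $k=1$ under G2, and $1/2$ for $k=2$. We do not know whether it is. Our results on fixed base measures are also asymptotic and univariate. In higher dimensions a narrow component can pass through several good observations, so the count in (5) would need to change.

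## References

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* 46.

Baraud, Y. and Birgé, L. (2020). Robust Bayes-like estimation: rho-Bayes estimation. *Ann. Statist.* 48.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.* 5.

Canale, A. and De Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli* 23.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Escobar, M. D. and West, M. (1995). Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.* 90.

Fernández, C. and Steel, M. F. J. (1999). Multivariate Student-t regression models: pitfalls and inference. *Biometrika* 86.

Hennig, C. (2004). Breakdown points for maximum likelihood estimators of location-scale mixtures. *Ann. Statist.* 32.

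Hooker, G. and Vidyashankar, A. N. (2014). Bayesian model robustness via disparities. *TEST* 23.

Jung, J. and Gao, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* 34.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.

Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Ann. Statist.* 22.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* 12.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman-Yor process mixtures for the number of components. *J. Mach. Learn. Res.* 15.

Richardson, S. and Green, P. J. (1997). On Bayesian analysis of mixtures with an unknown number of components. *J. R. Stat. Soc. B* 59.

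Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4.

Simpson, D. G. (1987). Minimum Hellinger distance estimation for the analysis of count data. *J. Amer. Statist. Assoc.* 82.

Tamura, R. N. and Boos, D. D. (1986). Minimum Hellinger distance estimation for multivariate location and covariance. *J. Amer. Statist. Assoc.* 81.

Tokdar, S. T. (2006). Posterior consistency of Dirichlet location-scale mixture of normals in density estimation and regression. *Sankhyā* 68.

Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.* 2.

Wu, Y. and Hooker, G. (2013). Hellinger distance and Bayesian non-parametrics: hierarchical models for robust and efficient Bayesian inference. arXiv:1309.6906.

Wu, Y. and Hooker, G. (2018). Asymptotic properties for methods combining minimum Hellinger distance estimates and Bayesian nonparametric density estimates. arXiv:1810.08219.

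## Appendix

**Lemma 6.** *Let $(X_i)$ and $(Y_i)$ be independent i.i.d. sequences with densities $g_0$ and $q$. Let $A$ be a Borel set and $c\ge0$. Put*
$$
S=\{X_i:i\le n,\ X_i\notin A\}\cup\{Y_i:i\le cn\},\qquad p=g_01_{A^c}+cq .
$$
*Almost surely, R1 and R2 hold with $n$ in place of $N$. On the same event, $S$ is regular with intensity $p\lim(n/N)$ in any data sets containing it for which this limit is finite and positive.*

**Proof.** Give each point mass $1/n$ and fix $L$. The mean $\bar p_n$ of $\hat p_{n,L}$ converges to $p$ in $L_1$. Each bin count is a sum of independent indicators, so
$$
E|\hat p_{n,L}-\bar p_n|\le\min\{2\bar p_n,(\bar p_n/L)^{1/2}\}.
$$
The right side is a Lipschitz function of $\bar p_n$. Hence
$$
\limsup_nE\|\hat p_{n,L}-p\|_1\le\int\min\{2p,(p/L)^{1/2}\}.
$$
By a union bound, the expectation of the normalized count in R2 is at most
$$
\int p(y)\min\Big\{1,\ n\int_{y-2/(Ln)}^{y+2/(Ln)}p\Big\}\,dy .
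$$
By Lebesgue's differentiation theorem and dominated convergence, this tends to $\int p\min\{1,4p/L\}$. Both limiting bounds tend to zero as $L\to\infty$.

Changing one of the $O(n)$ independent variables changes the $L_1$ error by at most $2/n$. It changes the normalized count by at most $3/n$, since inserting a point can end the isolation of at most one neighbour on each side. By the bounded differences inequality and the Borel-Cantelli lemma, each statistic differs from its expectation by $o(1)$ almost surely. Intersecting these events over the integers $L$ proves the first assertion. The second follows by rescaling. $\Box$
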